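# Exact Simultaneous Inference Bands for Cross-Correlations and Regression Slopes under Arbitrary Stationary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference bands for time series usually rest on an estimated long-run covariance matrix and undercover under persistence. We construct simultaneous bands that keep their level in every finite sample, for the cross-correlogram of two independent series and for the slopes of a static regression. One of the two series, or the error process conditionally on the regressors, must have strictly stationary increments. No moments, mixing or normality are required. Under short-memory linear errors and a fixed number of regressors, not concentrated on single dates or at the ends of the sample, the confidence band is asymptotically as narrow as the infeasible sup-t band, provided that no sinusoid remains correlated with the regressors. This last condition cannot be dropped. For one regressor that is spread evenly over time and frequency, we also determine the price of exactness. A single randomized test comes within $T^{-2/3+o(1)}$ of the local power of the Neyman–Pearson test at every Gaussian ARMA error law with positive spectral density. No test that is valid for all stationary errors improves on this exponent.

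*Keywords:* Cross-correlogram, confidence bands, HAC inference, finite-sample validity, power envelope.

## 1 Introduction

A correlogram or a row of lag coefficients is read against a band. Hassler, Pohle and Zahn (2025), henceforth HPZ, argue that this band should be simultaneous. They construct such bands for autocorrelations of observed series and of regression errors, and sketch an extension to cross-correlations. Their most general bands need a heteroskedasticity and autocorrelation consistent (HAC) covariance estimator. In their simulations it causes undercoverage that grows with persistence, which they partly offset by a Bonferroni correction. This raises two questions. For which parameters can a band be valid whatever the serial dependence? And what does such validity cost?

The available answers have three limitations. First, asymptotic methods need restrictions on the dependence. Without them, HAC tests typically have size one or vanishing worst-case power (Preinerstorfer and Pötscher, 2016). With them, kernel methods still trade size against power (Lazarus, Lewis and Stock, 2021).

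Second, finite-sample methods for regressions need a model for the errors. Dufour (1990) treats Gaussian first-order autoregressions. Pötscher and Preinerstorfer (2018) allow all spectral densities, for Gaussian and closely related errors. They control size by enlarging the critical value and do not study the loss of power. The permutation tests of Lei and Bickel (2021) and Romano and Tirlea (2024) owe their exactness to exchangeability.

Third, the shift test of Harris (2020), see also Yuan and Shou (2024), needs only stationarity, but its guaranteed version uses about half of the nominal level. It tests independence and does not handle nuisance regressors.

We call a band *exact* if its coverage is at least nominal at every sample size. This paper has three main results.

1. There are exact simultaneous bands for cross-correlations under independence, and for regression slopes. They require only that one series, or the errors given the regressors, have strictly stationary increments (Propositions 1 and 2). This covers long memory, unit roots, infinite variance and GARCH effects.
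2. Under short memory these bands are asymptotically as narrow as the sup-t band that knows the covariance matrix. For a fixed number of regressors with no dominant dates, one design condition decides whether this is possible for all linear combinations of slopes. The largest squared correlation between the regressors and a sinusoid has to vanish (Proposition 3).
3. For one evenly spread regressor and Gaussian ARMA errors, the smallest loss of local power among exact tests is $T^{-2/3+o(1)}$ (Proposition 4). The benchmark is the most powerful test that knows the error law. One test attains the rate for all these laws.

The first result combines ideas of others. Comparing a statistic with its time shifts is Harris's device. Averaging over the position of the observed value in a window is the serial method of Besag and Clifford (1989). Removing nuisance coefficients by orthogonality to transformed designs follows Lei and Bickel (2021), and the scores are of conformal type (Vovk, Gammerman and Shafer, 2005). To our knowledge, the resulting bands, the design criterion, and both halves of the third result are new.

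Exactness for regressions excludes lagged dependent variables and heteroskedasticity driven by the regressors. In this respect we assume more than HPZ do for static regressions.

Section 2 gives the construction principle. Section 3 treats cross-correlations, Section 4 regressions, and Section 5 the price of exactness. Section 6 concludes. All proofs are in the Appendix.

## 2 Inference Bands under Stationarity

Let $T$ be the sample size, $\alpha\in(0,1)$, and $z=z_{1-\alpha/2}$ the standard normal quantile. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a sequence $v$, put $\tilde v(\omega)=\sum_t v_te^{\mathrm it\omega}$. Integrals over $\omega$ are averages over $[0,2\pi]$.

For $G\sim\mathcal N_H(0,\Sigma)$, let $q_{1-\alpha}(\Sigma)$ be the $1-\alpha$ quantile of $\max_h|G_h|/\sqrt{\sigma_{hh}}$. The sup-t band around an estimator with covariance matrix $\Sigma$ has half-widths $q_{1-\alpha}(\Sigma)\sqrt{\sigma_{hh}}$ (Montiel Olea and Plagborg-Møller, 2019).

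All our validity results come from one counting argument.

**Lemma 1.** *Let $\xi=\{\xi_k\}_{k\in\mathbb Z}$ be strictly stationary. Let $\chi_0,\dots,\chi_M$ be indicator functions of $\xi$ with $\sum_u\chi_u\le m$, and let $E_u$ be the event $\chi_u(\{\xi_{k-u}\}_k)=1$. Then*

$$P\Big(\bigcap_{u=0}^M E_u\Big)\le\frac1{M+1}\sum_{u=0}^MP(E_u)\le\frac m{M+1}.$$

*The second inequality is an equality if $\sum_u\chi_u=m$.*

In Sections 2 to 4 we take $m=\lfloor\alpha(M+1)\rfloor$, assume $m\ge1$, and use the windows

$$W_u=\{-u,\dots,M-u\}\setminus\{0\},\qquad u=0,\dots,M.$$

A statistic is declared extreme only if it is extreme in every window. The next lemma shows that this costs nothing asymptotically.

**Lemma 2.** *For each $T$ let $\{b_k\}$ be strictly stationary in $\mathbb R^H$, and let $M\to\infty$. Suppose that for each fixed $k$ the pair $(b_0,b_k)$ converges in law to a centred normal pair $(G_0,G_k)$. Suppose that $\Sigma=\mathrm{Var}(G_0)$ has positive diagonal and that $\mathrm{Cov}(G_0,G_k)\to0$ as $k\to\infty$. Then, uniformly in $u$:*

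*(i) The $m$-th largest of the numbers $\max_h|b_{k,h}|/\sqrt{\sigma_{hh}}$, $k\in W_u$, converges in probability to $q_{1-\alpha}(\Sigma)$.*

*(ii) If also $E\|b_0\|^2\to\mathrm{tr}\,\Sigma$, then $M^{-1}\sum_{k\in W_u}b_{k,h}^2\overset p\to\sigma_{hh}$ and $\max_{k\in W_u}\|b_k\|^2=o_p(M)$.*

The following assumption is used for statements about width, never for validity.

**Assumption 1 (Short memory).** *Up to its mean, the process equals $\sum_j\psi_j\varepsilon_{t-j}$, where $\sum_j|\psi_j|<\infty$ and $\tilde\psi$ has no zeros. The sequence $\{\varepsilon_t\}$ is a strictly stationary, strongly mixing martingale difference sequence with $E\varepsilon_t^2=1$.*

Neither a mixing rate nor a fourth moment is imposed.

## 3 Significance Bands for Cross-Correlations

Consider two series $\{x_t\}$ and $\{y_t\}$ and a set of $H$ leads and lags $h$. Assume that the required values $x_{t-h}$ are available. For $|k|\le M$ let $\hat\rho_k(h)$ be the sample correlation of the pairs

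$$(x_{t-h},\,y_{t+k}),\qquad t=M+1,\dots,T-M,$$

and set it to zero if it is undefined. The plotted cross-correlogram is $\hat\rho_0$. With $s_k=\max_h|\hat\rho_k(h)|$, define

$$SB=[-c,c]^H,\qquad c=\max_{0\le u\le M}\big\{m\text{-th largest of }s_k,\ k\in W_u\big\}.$$

**Proposition 1.** *Let $\{x_t\}$ and $\{y_t\}$ be independent.*

*(i) If $\{\Delta y_t\}$ is strictly stationary, then $P(\hat\rho_0\notin SB)\le\alpha$ for all $T$, $H$ and $M$.*

*(ii) Let both series satisfy Assumption 1, let the lags be fixed, and let $M\to\infty$ with $M/T\to0$. Put $\sigma_{gh}=\sum_j\rho_x(j+g-h)\rho_y(j)$. Then*

$$\sqrt T\,c\overset p\to q_{1-\alpha}(\Sigma)\sqrt{\sigma_{hh}},\qquad P(\hat\rho_0\notin SB)\to\alpha.$$

The matrix $\Sigma$ is Bartlett's covariance matrix for cross-correlations, and its diagonal is constant. Part (i) places no restriction on $\{x_t\}$ and applies, for instance, to two independent random walks.

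Harris's test rejects when at most $m$ of all $2M+1$ scores reach $s_0$. Whenever it rejects, the correlogram also leaves $SB$. Counting within windows therefore removes his factor of two and keeps the guarantee.

## 4 Static Regressions

### 4.1 Confidence Bands

Consider

$$y_t=a+\mathbf x_t'\beta+e_t,\qquad t=1,\dots,T,\tag{1}$$

with $K$ regressors. We want a band for $\theta_h=r_h'\beta$, $h=1,\dots,H$, with given $r_h\ne0$. Examples are distributed lag coefficients and their cumulative sums. We condition on the regressors throughout.

**Assumption 2 (Stationary increments).** *Given the regressors, $\{\Delta e_t\}_{t\in\mathbb Z}$ is strictly stationary.*

This holds if the errors are independent of the regressors and are strictly stationary in levels or in differences.

The idea is to add remote leads and lags of the regressors to the regression. Shifting the dependent variable then produces observable copies of the estimation error.

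**Algorithm 1.** *Inputs: integers $M$ and $L$, which may depend on the regressors.*

1. *On $\mathcal T=\{ML+1,\dots,T-ML\}$, form the design consisting of a constant and $\mathbf x_{t+jL}$, $|j|\le M$. It must have full column rank.*
2. *For $|k|\le M$, regress $y_{t+kL}$, $t\in\mathcal T$, on this design by least squares (LS). Let $\hat\beta_k$ be the coefficient on $\mathbf x_t$ and put $b_{k,h}=r_h'\hat\beta_k$.*
3. *For $u=0,\dots,M$, let $V_{h,u}=\sum_{k\in W_u}b_{k,h}^2$. Let $c_u$ be the $m$-th largest of*
$$s_{k,u}=\max_h\frac{|b_{k,h}|}{\sqrt{V_{h,u}-b_{k,h}^2}},\qquad k\in W_u.$$

*Output: $CB=\prod_{h=1}^H[b_{0,h}\pm w_h]$ with $w_h=\max_uc_u\sqrt{V_{h,u}}$.*

We use the conventions $0/0=0$, $x/0=\infty$ for $x>0$, and $\infty\cdot0=\infty$.

**Proposition 2.** *Under Assumption 2, $P(\theta\in CB)\ge1-\alpha$ for all $T,K,H,M,L$ for which Algorithm 1 is defined. The same holds if LS is replaced by any regression equivariant estimator.*

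Equivariance means that adding a linear combination of the design columns to the dependent variable adds its coefficients to the estimate.

### 4.2 Width of the Bands

Centre the regressors and transform them linearly into vectors $\mathbf q_t$ with $\sum_t\mathbf q_t=0$ and $\sum_t\mathbf q_t\mathbf q_t'=I_K$. Put $\mathbf q_t=0$ outside the sample.

**Assumption 3 (No dominant dates).** *$K$ and $H$ are fixed and $\max_t\|\mathbf q_t\|\to0$. Whenever $N=o(T)$, the sum of $\|\mathbf q_t\|^2$ over the first and last $N$ dates tends to zero.*

Define the *spectral leverage*

$$\ell_T=\frac1T\sup_\omega\Big\|\sum_t\mathbf q_te^{\mathrm it\omega}\Big\|^2.$$

It is the largest share of a complex sinusoid that the centred regressors explain. Huber (1973) showed that vanishing leverage of single observations characterizes asymptotic normality of all LS contrasts. Spectral leverage plays the corresponding role for exact inference without loss of width.

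**Proposition 3.** *Let Assumption 3 hold.*

*(i) If $\ell_T\to0$, then $M$ and $L$ can be chosen from the regressors alone such that the following holds for every error process satisfying Assumption 1. Let $\hat\theta^{LS}$ be the full-sample LS estimator in (1) and $\Sigma_T$ its true covariance matrix. Then, for each $h$,*

$$\frac{b_{0,h}-\hat\theta_h^{LS}}{\sqrt{\sigma_{T,hh}}}\overset p\to0,\qquad\frac{w_h}{q_{1-\alpha}(\Sigma_T)\sqrt{\sigma_{T,hh}}}\overset p\to1.$$

*In particular, $P(\theta\in CB)\to1-\alpha$.*

*(ii) If $\ell_T\not\to0$, there is a coordinate $v_t$ of $\mathbf q_t$, depending on $T$, such that in the submodel $y_t=\theta v_t+e_t$ no sequence of intervals has both of these properties:*

- *coverage at least $1-\alpha$ for all $\theta$ and all stationary Gaussian errors;*
- *length at most $2z+o_p(1)$ for every fixed $\theta$ under iid standard normal errors.*

In (ii), $2z$ is the length of the infeasible LS interval. The proof of (i) gives $M$ and $L$ explicitly.

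Stationary ergodic regressors with a finite, nonsingular covariance matrix satisfy Assumption 3 almost surely. If their autocovariances tend to zero, then also $\ell_T\to0$ almost surely. Indeed, van der Corput's inequality bounds $\limsup\ell_T$ by a constant times the average absolute autocorrelation over the first $B$ lags, for every $B$. Long memory in the regressors is thus allowed. A linear trend or a sinusoid falls under (ii).

A user who doubts Assumption 2 can report the smallest band containing both $CB$ and a conventional HAC band. It inherits the guarantees of both.

## 5 The Price of Exactness

Proposition 3 gives conditions under which exactness is free to first order. We now find the order of its cost, for tests of $\beta=0$ in (1) with one regressor.

**Assumption 4 (Evenly spread regressor).** *We have $\sum_tx_t=0$ and $\sum_tx_t^2=1$. There is $\lambda=\lambda_T\ge1$ with $\lambda=T^{o(1)}$ such that every interval $I$ of at least $T^{1/4}$ sample dates satisfies*

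$$\sum_{t\in I}x_t^2\ge\frac{|I|}{\lambda T},\qquad\sup_\omega\Big|\sum_{t\in I}x_te^{\mathrm it\omega}\Big|^2\le\frac{\lambda|I|}T.$$

By Gaussian tail bounds and a union bound, a standardized Gaussian ARMA path with positive spectral density satisfies this almost surely with $\lambda=O(\log T)$.

Fix $\theta>0$. Because of the normalization, $\beta=\pm\theta$ are local alternatives. Power is evaluated at $a=0$ and centred stationary Gaussian ARMA errors with positive spectral density. Let $\Gamma$ be the covariance matrix of $e_1,\dots,e_T$ and $\tau^2=x'\Gamma^{-1}x$.

The Neyman–Pearson test against $\pm\theta$ with equal weights knows $\Gamma$ and rejects when $|x'\Gamma^{-1}y|>\tau z$. The loss of a test $\phi$ relative to it is

$$\mathcal L_T(\phi)=P(|Z+\theta\tau|>z)-\tfrac12(E_\theta\phi+E_{-\theta}\phi),\qquad Z\sim\mathcal N(0,1).$$

A test with $M$ shifts discards $2M$ observations and estimates a quantile from $M$ values. Heuristically it loses $M/T+1/M$, which is at best of order $T^{-1/2}$. To do better, we let many heavily trimmed statistics fix quotas, which fewer and less trimmed statistics then redistribute. The scheme resembles multilevel Monte Carlo (Giles, 2008). The weighting by an estimated spectrum is due to Hannan (1963).

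Put

$$p=\lceil\log^2T\rceil,\qquad J=\lceil\tfrac13\log_2T\rceil,\qquad M_j=2^j\lceil T^{1/3}\rceil\quad(0\le j\le J).$$

Let $\mathcal T_j=\{M_j+p+1,\dots,T-M_j-p\}$, with $T$ so large that $\mathcal T_J$ is not empty. Let $x^j$ be $x$ centred on $\mathcal T_j$ and set to zero elsewhere.

**Algorithm 2 (Nested ranking).**

1. *Draw $U$ uniformly from $\{0,\dots,M_J-1\}$. Set $B_J=\{-U,\dots,M_J-1-U\}$ and $m_J=\lfloor\alpha M_J\rfloor$.*
2. *Compute the mean-corrected sample autocovariances $\hat\gamma$ of $\{y_{t-U}:t\in\mathcal T_J\}$, and $\hat f(\omega)=\sum_{|l|\le p}\hat\gamma(l)e^{\mathrm il\omega}$. If $\hat f$ is not positive everywhere, replace it by 1. With $\hat\kappa_l$ the Fourier coefficients of $1/\hat f$, define*
$$\hat C_k^j=\sum_{|l|\le p}\hat\kappa_l\sum_tx_t^j\,y_{t+k+l}.$$
3. *For $j=J,\dots,0$, mark the $m_j$ indices $k\in B_j$ with the largest $|\hat C^j_k|$, breaking ties in favour of smaller $k$. If $j\ge1$, let $B_{j-1}$ be the half of $B_j$ that contains 0, let $m_{j-1}$ be the number of marks in it, and erase the marks.*

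*Output: reject if the index 0 is marked at level 0.*

Every $k\in B_j$ has $|k|<M_j$, so only observed data are used.

**Proposition 4.**

*(i) Under Assumption 2 and $\beta=0$, Algorithm 2 rejects with probability exactly $\lfloor\alpha M_J\rfloor/M_J\le\alpha$.*

*Now let Assumption 4 hold. Fix $\theta>0$ and any Gaussian ARMA law as above.*

*(ii) Algorithm 2 has $\mathcal L_T\le T^{-2/3+o(1)}$.*

*(iii) Let $\phi_T$ be any tests, possibly randomized, that have level $\alpha$ whenever $\{y_t\}$ is bounded, strictly stationary and geometrically mixing. Then $\mathcal L_T(\phi_T)\ge T^{-2/3-o(1)}$.*

The tests in (iii) may be tailored to $\theta$ and to the ARMA law, whereas Algorithm 2 knows neither. Applying Algorithm 2 to $y_t-\beta_0x_t$ and inverting gives an exact confidence set.

The exponent has a simple explanation, which the proof makes rigorous. A stationary process can push the test statistic from just below the critical value to just above it, within a distance $\delta$. The statistic at shift $k$ is observed only up to an error of about $\sqrt{|k|/T}$. So about $\delta^2T$ shifts are accurate enough to reveal the distortion, and a fraction $\delta$ of them lies near the critical value. The distortion stays hidden while $\delta^3T$ is bounded, and guarding against it costs $\delta^2$.

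## 6 Conclusion

For cross-correlations under independence, and for slopes under conditionally stationary errors, HAC undercoverage can be removed in every finite sample. Under the design and short-memory conditions above, this costs nothing to first order. In the Gaussian one-regressor problem the cost in power is $T^{-2/3+o(1)}$.

The confidence bands for autocorrelations in HPZ have no analogue under stationarity alone, by the argument of Bahadur and Savage (1956). Let $\rho$ be any autocorrelation function whose spectral density is bounded away from zero. For large $A$, the function $\{A\rho(h)-(1-\epsilon)\mathbb 1(h=0)\}/\epsilon$ is an autocovariance function. Mix a Gaussian process having these autocovariances, with weight $\epsilon$, and standard Gaussian white noise. The mixture is stationary with autocorrelations $\rho$. Letting $\epsilon\to0$ shows that an exact band must cover each such $\rho$ with probability at least $1-\alpha$ when the data are white noise.

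We have not determined the second-order cost with nuisance regressors or non-Gaussian errors. We also report no simulations. Good choices of $M$ and $L$ in short samples remain to be studied, although coverage does not depend on them.

## Appendix A: Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $T$.

### A.1 Proofs of Lemmas 1 and 2

For Lemma 1, stationarity gives $P(E_u)=E\chi_u(\xi)$. Sum over $u$.

For Lemma 2, let $g$ be bounded and almost surely continuous at $G_0$. Let $A_n$ be the average of $g(b_k)-Eg(G_0)$ over $n$ consecutive indices. For fixed $B$,

$$EA_B^2\to B^{-2}\sum_{k,l=1}^B\mathrm{Cov}\big(g(G_0),g(G_{|k-l|})\big).$$

The limit tends to zero as $B\to\infty$, because $(G_0,G_k)$ converges in law to an independent pair. Splitting into blocks and using stationarity gives $\|A_n\|_{L^2}\le\|A_B\|_{L^2}+CB/n$. Hence $A_n\to0$ in $L^2$ whenever $n\to\infty$ with $T$.

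Cut $[-M,M]$ into $O(1/\epsilon)$ intervals of length $\lceil\epsilon M\rceil$. Each $W_u$ is a union of such intervals, up to $O(\epsilon M)$ indices. Therefore

$$\max_u\Big|M^{-1}\sum_{k\in W_u}g(b_k)-Eg(G_0)\Big|\overset p\to0.\tag{A.1}$$

The distribution function of $\max_h|G_{0,h}|/\sqrt{\sigma_{hh}}$ is continuous and strictly increasing on $(0,\infty)$. Applying (A.1) to indicators gives (i).

Under the condition in (ii), $\|b_0\|^2$ is uniformly integrable. So the mean of $M^{-1}\sum_{|k|\le M}\|b_k\|^2\mathbb 1(\|b_k\|^2>A)$ is uniformly small for large $A$. This gives the bound on the maximum. Together with (A.1) for $g(b)=\min(b_h^2,A)$, it gives the convergence of the averages. ∎

### A.2 Proof of Proposition 1

**Lemma A.1.** *Let $\{e_t\}$ be centred and satisfy Assumption 1. Let $a_t=a_{T,t}$ be deterministic with $\sum_ta_t^2\le C$ and $\max_t|a_t|\to0$. If the variance of $\sum_ta_te_t$ tends to $\sigma^2$, the sum converges in law to $\mathcal N(0,\sigma^2)$.*

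*Proof.* The sum equals $\sum_sd_s\varepsilon_s$ with $\sum_sd_s^2\to\sigma^2$ and $\max_s|d_s|\le\max_t|a_t|\sum_j|\psi_j|\to0$. We may keep finitely many terms for each $T$ and assume $\sigma>0$.

By mixing, the autocovariances of $\min(\varepsilon_s^2,A)$ tend to zero. Hence the variance of $\sum_sd_s^2\min(\varepsilon_s^2,A)$ tends to zero. Letting $A\to\infty$ gives $\sum_sd_s^2\varepsilon_s^2\to\sigma^2$ in $L^1$. The same truncation gives $E\max_sd_s^2\varepsilon_s^2\to0$. For a martingale difference array these two facts imply asymptotic normality (McLeish, 1974, Theorem 2.3). ∎

We also use the following observation.

(∗) *Among finitely many scores, at most $m$ have the property that fewer than $m$ other scores are at least as large.*

To see this, consider the smallest score with the property.

*Part (i).* Given $x$, the score $s_k$ is a fixed function of the increments of $y$ shifted by $k$. So $\{s_k\}_{k\in\mathbb Z}$ is strictly stationary. Let $\chi_u$ indicate that $s_u$ has the property in (∗) among $s_0,\dots,s_M$. If $\hat\rho_0\notin SB$, every $E_u$ occurs. Lemma 1 applies.

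*Part (ii).* Let $n=T-2M$ and $b_k=\sqrt n\,\hat\rho_k$. For fixed $k$,

$$b_{k,h}=\{1+o_p(1)\}\,\gamma_y(0)^{-1/2}\sum_ta_{t,h}\,y_{t+k},$$

where $a_{\cdot,h}$ is $x_{t-h}$ centred and scaled to unit length. By the ergodic theorem, almost surely $\max_t|a_{t,h}|\to0$ and the lagged inner products of these weights converge to autocorrelations of $x$.

Condition on $x$. Lemma A.1 and the Cramér–Wold device show that $(b_0,b_k)$ is asymptotically normal. By dominated convergence, its limiting cross-covariances are $\sum_j\rho_x(j+g-h)\rho_y(j+k)$. These vanish as $k\to\infty$. Lemma 2(i) gives the limit of the half-width, and the limit of the size follows. ∎

### A.3 Proof of Proposition 2

Let $\xi_{k,h}$ be the value of $b_{k,h}$ obtained with $e_{t+kL}$ as the dependent variable. The design contains a constant, so $\xi_k$ is a fixed function of the increments of $e$ shifted by $kL$. Thus $\{\xi_k\}_{k\in\mathbb Z}$ is strictly stationary.

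We have $y_{t+kL}=a+\mathbf x_{t+kL}'\beta+e_{t+kL}$, and $\mathbf x_{t+kL}$ belongs to the design. Equivariance gives

$$b_0=\theta+\xi_0,\qquad b_k=\xi_k\quad(0<|k|\le M).$$

Give the index $i\in\{0,\dots,M\}$ the score

$$\max_h\,|\xi_{i,h}|\Big/\Big(\sum_{0\le j\le M,\ j\ne i}\xi_{j,h}^2\Big)^{1/2},$$

and let $\chi_i$ indicate the property in (∗). Consider the corresponding scores in the shifted window $W_u\cup\{0\}$. The score of $k\ne0$ is at most $s_{k,u}$, since the latter omits $\xi_{0,h}^2$ from the denominator. The score of 0 is $\max_h|\xi_{0,h}|/\sqrt{V_{h,u}}$.

If $\theta\notin CB$, the score of 0 exceeds $c_u$ for every $u$. At most $m-1$ of the $s_{k,u}$ exceed $c_u$. Hence every $E_u$ occurs, and Lemma 1 applies. ∎

### A.4 Proof of Proposition 3

*Part (i).* By reparametrization and scaling, assume $\mathbf x_t=\mathbf q_t$ and $\|r_h\|=1$.

*Choice of $M$ and $L$.* Let $R(k)=\sum_t\mathbf q_{t+k}\mathbf q_t'$. Parseval's identity gives $\ell_T\ge K/T$ and

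$$\sum_k\|R(k)\|_F^2=\int\|\tilde{\mathbf q}\|^4\le KT\ell_T.\tag{A.2}$$

Put $N=\lceil T\ell_T^{1/2}\rceil=o(T)$. Let $\eta$ be the sum of $\|\mathbf q_t\|^2$ over the first and last $2N$ dates, so that $\eta\to0$. Set

$$M=\lfloor(\ell_T^{1/2}+\eta)^{-1/5}\rfloor.$$

Then $M\to\infty$, $M\le T^{1/10}$ and $N\ge T^{1/2}$. Choose $L\in\{1,\dots,\lfloor N/M\rfloor\}$ to minimize

$$D(L)=\sum_{j=1}^{2M}\sum_{|l|\le M}\|R(jL+l)\|_F^2.$$

For fixed $(j,l)$ the map $L\mapsto jL+l$ is injective. Averaging over $L$ and using (A.2), the minimum satisfies

$$D(L)\le CM^3T\ell_T/N\le CM^{-2}.\tag{A.3}$$

*The augmented design.* Summed over all $t\in\mathbb Z$, the Gram matrix of $(\mathbf q_{t+jL})_{|j|\le M}$ has blocks $R((i-j)L)$. By (A.3), its distance from the identity is at most $2\sum_{j=1}^{2M}\|R(jL)\|\le CM^{-1/2}$.

Restricting the sum to $\mathcal T$ subtracts a positive semidefinite matrix of trace at most $(2M+1)\eta\to0$. Since $\sum_t\mathbf q_t=0$, we also have $\|\sum_{t\in\mathcal T}\mathbf q_{t+jL}\|^2\le2N\eta$. So centring on $\mathcal T$ subtracts a further such matrix of trace at most $(2M+1)2N\eta/|\mathcal T|\to0$.

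The centred Gram matrix therefore differs from the identity by $o(1)$ in spectral norm, and the design has full rank for large $T$. It follows that the LS weights $\mathbf a_t$ of the coefficient on $\mathbf q_t$, extended by zero, satisfy $\sum_t\|\mathbf a_t-\mathbf q_t\|^2\to0$. The spectral density of $e$ is bounded. Hence, for each $k$,

$$\xi_{k,h}-r_h'\mathbf g_k\to0\ \text{ in }L^2,\qquad\text{where }\mathbf g_k=\sum_t\mathbf q_te_{t+kL}.$$

Since $r_h'\mathbf g_0=\hat\theta_h^{LS}-\theta_h$ and $\sigma_{T,hh}$ is bounded away from zero, the first claim follows.

*The width.* The eigenvalues of $\mathrm{Var}(\mathbf g_0)$ are bounded away from zero and infinity. It suffices to argue along subsequences on which this matrix and the $r_h$ converge. Then $\Sigma_T\to\Sigma$, with positive diagonal, and $q_{1-\alpha}(\Sigma_T)\to q_{1-\alpha}(\Sigma)$. For fixed $k\ge1$,

$$\mathrm{Cov}(\mathbf g_0,\mathbf g_k)=\sum_l\gamma_e(l)R(kL+l)\to0,$$

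by (A.3), $\|R(\cdot)\|\le1$ and the summability of $\gamma_e$.

By Lemma A.1, both parts of Lemma 2 apply to $\{\xi_k\}$. Part (ii) shows that $V_{h,u}/M$ and $(V_{h,u}-b_{k,h}^2)/M$ tend to $\sigma_{hh}$ in probability, uniformly in $u$ and $k\in W_u$. Part (i) then gives $\sqrt M\,c_u\overset p\to q_{1-\alpha}(\Sigma)$ uniformly in $u$. This proves the claim on $w_h$, and the limit of the coverage follows.

*Part (ii).* Along a subsequence, there are a coordinate $v$, a frequency $\omega$ and a constant $c_0>0$ with $|\tilde v(\omega)|^2/T\ge c_0$. Consider the stationary Gaussian errors

$$e_t=\varepsilon_t+(2T)^{-1/2}(Z_1\cos\omega t+Z_2\sin\omega t),$$

where $Z_1$, $Z_2$ and the $\varepsilon_t$ are independent standard normal. Their covariance matrix is $I+B$, where $B$ has rank at most two, trace $1/2$, and $v'Bv\ge c_0/2$.

The likelihood ratio with respect to white noise has second moment $\det(I-B^2)^{-1/2}\le4/3$. So a length bound $2z+o_p(1)$ under white noise also holds under these errors, for each fixed $\theta$.

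The information about $\theta$ is $v'(I+B)^{-1}v\le1-c_0/3$. Under the prior $\theta\sim\mathcal N(0,6/c_0)$, the posterior is normal with precision at most $1-c_0/6$. By dominated convergence, the length bound also holds under the prior mixture. The prior-averaged coverage therefore has limit superior at most

$$2\Phi\big(z\sqrt{1-c_0/6}\big)-1<1-\alpha.$$

This contradicts the coverage requirement. ∎

### A.5 Proof of Proposition 4

#### Part (i)

Run the procedure on the two-sided sequence with $U=0$, but continue in both halves at every step. Let $\chi_u$ indicate that $u\in\{0,\dots,M_J-1\}$ is marked at level 0. Quotas are conserved, so $\sum_u\chi_u=m_J$. Each $\chi_u$ depends only on the increments of $y$.

Given $U=u$, Algorithm 2 rejects if and only if $\chi_u(\{y_{t-u}\}_t)=1$. The equality case of Lemma 1 proves the claim.

#### Preliminaries for (ii) and (iii)

Expectations are now taken under $\beta=0$ and the Gaussian ARMA law. A quantity is *negligible* if it is $O(T^{-A})$ for every $A$. An event is *likely* if its complement has negligible probability. Fix $\epsilon\in(0,1/24)$.

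*The loss.* Put $C^*=x'\Gamma^{-1}e/\tau$ and $\phi^*=\mathbb 1(|C^*|>z)$. The averaged likelihood ratio is $\mathrm{LR}(C^*)$, where $\mathrm{LR}(s)=e^{-\theta^2\tau^2/2}\cosh(\theta\tau s)$ and $c\le\tau\le C$. For every test,

$$\mathcal L_T(\phi)=E\big[|\phi^*-\phi|\,|\mathrm{LR}(C^*)-\mathrm{LR}(z)|\big]+\mathrm{LR}(z)\,(\alpha-E\phi).\tag{A.4}$$

*The weights.* Let $f=\tilde\gamma_e$, and let $\kappa$ be the Fourier coefficients of $1/f$, truncated to $|l|\le p$. The coefficients of $f$ and $1/f$ decay geometrically, so $\sup_\omega|\tilde\kappa f-1|$ is negligible.

Suppose $v$ is supported in $\{p+1,\dots,T-p\}$ and $\|x-v\|\to0$. Then the convolution $\kappa*v$ is supported in the sample and $\Gamma(\kappa*v)-v$ is negligible. Hence

$$\Big\|\frac{(\kappa*v)'e}{\mathrm{sd}\{(\kappa*v)'e\}}-C^*\Big\|_{L^2}\le C\|x-v\|+\text{negligible}.\tag{A.5}$$

**Lemma A.2.** *Let $\varepsilon$ be a standard Gaussian sequence. Let $\Pi_1,\dots,\Pi_n$ be orthogonal projections of finite rank with $\sum_k\Pi_k\preceq\Lambda I$, $\Lambda\ge1$. Let $g_k$ be a function of $\Pi_k\varepsilon$, with $|g_k|\le1$ and $\sum_kEg_k^2\le V$. Then*

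$$P\Big(\Big|\sum_k(g_k-Eg_k)\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{4\Lambda(V+s)}\Big).$$

*Proof.* We use Theorem 1 of Chen, Dafnis and Paouris (2015). If centred jointly Gaussian vectors $X_k$ have joint covariance matrix at most $\Lambda$ times its block diagonal, then $E\prod_kF_k(X_k)\le\prod_k\{EF_k(X_k)^\Lambda\}^{1/\Lambda}$ for nonnegative measurable $F_k$.

Let $X_k$ be the coordinates of $\Pi_k\varepsilon$ in an orthonormal basis. Their joint covariance matrix has identity diagonal blocks and norm $\|\sum_k\Pi_k\|\le\Lambda$. Thus $E\exp\{t\sum_k(g_k-Eg_k)\}\le\exp(\Lambda t^2V)$ for $|t|\le1/(2\Lambda)$. Take $t=\pm s/\{2\Lambda(V+s)\}$. ∎

By Parseval's identity, the projections onto distinct shifts of a unit vector $v$ sum to at most $\sup|\tilde v|^2$ times the identity. For cyclic shifts, the supremum is needed only over the Fourier frequencies.

#### Part (ii)

Condition on $U$ and put $d=T^{-1/3+\epsilon}$.

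*Step 1: Gaussian statistics.* Define $C_k^j$ like $\hat C_k^j$, with $\kappa$ in place of $\hat\kappa$, and let $\tau_j$ be its standard deviation. Put $Z_k^j=|C_k^j|/\tau_j$ and $\hat Z_k^j=|\hat C_k^j|/\tau_j$. The marks at level $j$ go to the largest $\hat Z_k^j$.

Since $\sum_tx_t=0$, Assumption 4 gives $|\sum_{t\in\mathcal T_j}x_t|^2\le C\lambda M_j/T$. Therefore

$$\|x-x^j\|^2\le\sup_\omega|\tilde x-\tilde x^j|^2\le C\lambda M_j/T\to0,\tag{A.6}$$

and $c\le\tau_j\le C$.

Each $\hat\gamma(l)$ is a Gaussian quadratic form with bias $O(p/T)$ and variance $O(1/T)$. All moments of such a form are controlled by the second. So it is likely that $\sum_{|l|\le p}|\hat\kappa_l-\kappa_l|\le T^{-0.45}$. It is also likely that all inner sums in the $\hat C_k^j$ are at most $\log T$ in absolute value. Hence it is likely that

$$|\hat Z_k^j-Z_k^j|\le d/4\quad\text{for all }j\text{ and all }k\in B_j.\tag{A.7}$$

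*Step 2: Dependence.* The $x^j$ are orthogonal projections of $x$ onto nested spaces, so $x^{j-1}-x^j$ is orthogonal to $x^j$. By Assumption 4,

$$\|x^{j-1}-x^j\|^2=\|x^{j-1}\|^2-\|x^j\|^2\ge\frac{M_j}{\lambda T}-\frac{C\lambda M_j}{T^2}\ge\frac{M_j}{2\lambda T}.$$

Together with (A.6), this shows that every $v$ in the span of $x^j$ and $x^{j-1}$ satisfies $\sup|\tilde v|^2\le C\lambda^2\|v\|^2$.

Write $e$ as a linear filter of Gaussian white noise. The transfer functions of this filter and of $\kappa$ have moduli bounded above and away from zero. So Lemma A.2 applies to functions of the pairs $(C_k^j,C_k^{j-1})$, indexed by $k$, with $\Lambda=C\lambda^2=T^{o(1)}$.

*Step 3: Counts.* Fix $j\ge1$, a number $s\in[z/2,2z]$, and $\{i,i'\}=\{j-1,j\}$. We claim that it is likely that

$$\#\{k\in B_{j-1}:\hat Z_k^i>s+d\}\le\#\{k\in B_{j-1}:\hat Z_k^{i'}>s\}.\tag{A.8}$$

By (A.7), it suffices that $\sum_{k\in B_{j-1}}g_k\ge0$, where

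$$g_k=\mathbb 1(Z_k^{i'}>s+d/4)-\mathbb 1(Z_k^i>s+3d/4).$$

Both variables are absolute standard normals, so $Eg_k\ge cd$. By (A.6), it is likely that they differ by at most $T^{o(1)}\sqrt{M_j/T}$. Hence $Eg_k^2\le Cd+T^{o(1)}\sqrt{M_j/T}$. Since $M_j\ge T^{1/3}$, the exponent in Lemma A.2 is at least

$$T^{-o(1)}\min\big(M_jd,\ d^2\sqrt{M_jT}\big)\ge T^{\epsilon-o(1)}.$$

This proves (A.8).

At the top level, $M_Jd^2\ge T^{2\epsilon}$ and $|m_J-\alpha M_J|\le1$. So (A.7) and Lemma A.2 with $V=M_J$ show that it is likely that

$$\#\{k\in B_J:\hat Z_k^J>z+d\}\le m_J\le\#\{k\in B_J:\hat Z_k^J>z-d\}.$$

*Step 4: Descent.* Put $d_j=(J-j+1)d$. We show by downward induction that it is likely that, for all $j$,

$$\#\{k\in B_j:\hat Z_k^j>z+d_j\}\le m_j\le\#\{k\in B_j:\hat Z_k^j>z-d_j\}.\tag{A.9}$$

The case $j=J$ was just proved. If (A.9) holds at level $j$, every index with $\hat Z_k^j>z+d_j$ is marked, and no index with $\hat Z_k^j\le z-d_j$ is marked. So $m_{j-1}$ lies between the two level-$j$ counts restricted to $B_{j-1}$. Two applications of (A.8) give (A.9) at level $j-1$. Only $O(\log T)$ events with deterministic thresholds are involved.

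By (A.5) to (A.7), it is likely that $\big|\hat Z_0^0-|C^*|\big|\le d$. Thus, outside a negligible event, the test differs from $\phi^*$ only if $\big||C^*|-z\big|\le(J+2)d$. By (A.4) and part (i),

$$\mathcal L_T\le C(J+2)^2d^2+C/M_J+\text{negligible}\le T^{-2/3+2\epsilon+o(1)}.$$

As $\epsilon$ is arbitrary, (ii) follows.

#### Part (iii)

Average over any randomization, so that $\phi$ maps $\mathbb R^T$ to $[0,1]$. Put $\delta=T^{-1/3}$.

*Step 1: A pointwise constraint.* As in ergodic optimization (Jenkinson, 2006), we test the level on periodic orbits. For a vector $w$ indexed by $\mathbb Z_{2T}$, let

$$\bar\phi(w)=\frac1{2T}\sum_{k\in\mathbb Z_{2T}}\phi(w_{k+1},\dots,w_{k+T}).$$

Let $X_t$ be the stationary Markov chain on $\mathbb Z_{2T}$ that advances one step with probability $1-\eta$ and otherwise jumps to a uniform state. The process $y_t=w_{X_t}$ is bounded, stationary and geometrically mixing. Letting $\eta\to0$ in the level constraint gives

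$$\bar\phi(w)\le\alpha\quad\text{for every }w.\tag{A.10}$$

From now on let $e$ be centred Gaussian on $\mathbb Z_{2T}$, with covariance $\gamma_e$ evaluated at the cyclic distance. The eigenvalues of this circulant matrix are within $o(1)$ of values of $f$, so they lie in $[c,C]$ for large $T$. The vector $(e_1,\dots,e_T)$ has exactly the ARMA law.

By cyclic invariance and (A.10), $\alpha-E\phi=E|\alpha-\bar\phi|$. So both terms in (A.4) are nonnegative. Moreover, $|\mathrm{LR}(s)-\mathrm{LR}(z)|\ge c\big||s|-z\big|$. Splitting according to whether $\big||C^*|-z\big|\le r$ gives $E|\phi^*-\phi|\le Cr+C\mathcal L_T/r$ for every $r>0$. We conclude that

$$E|\alpha-\bar\phi|\le C\mathcal L_T,\qquad E|\phi^*-\phi|\le C\sqrt{\mathcal L_T}.\tag{A.11}$$

*Step 2: Shifted statistics.* Let $v$ be $x$ with its first and last $\lceil T^{1/4}\rceil$ entries set to zero. Let $a=\kappa*v$, and let $C_k$ be $\sum_ta_te_{t+k}$ standardized, for $-T<k\le T$. Then $c\le\|a\|\le C$ and $\sup|\tilde a|^2\le C\lambda$. So Lemma A.2 applies to functions of the $C_k$ with $\Lambda=C\lambda$.

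By (A.5), the test $\phi'=\mathbb 1(|C_0|>z)$ satisfies

$$E|\phi'-\phi^*|\le T^{-3/8+o(1)}.\tag{A.12}$$

We need three variance bounds. Write $\mathcal F=\sigma(e_1,\dots,e_T)$.

(a) *For $k\ne0$, $\mathrm{Var}(C_k\mid C_0)\ge c\lambda^{-2}$.* We have $\mathrm{Var}(C_0\pm C_k)\ge c\int(1\pm\cos k\omega)|\tilde a|^2$. The set where $1\pm\cos k\omega\le r^2$ has measure $O(r)$. For $r$ a small multiple of $1/\lambda$, it carries at most half of $\int|\tilde a|^2$. Thus $1-|\mathrm{Corr}(C_0,C_k)|\ge c\lambda^{-2}$.

(b) *For $|k|>T^{1/3+\epsilon}$, $\mathrm{Var}(C_k\mid\mathcal F)\ge\delta^2T^{\epsilon-o(1)}$.* The eigenvalue bounds show that this conditional variance lies between two constant multiples of $\sum_{t\in I_k}a_t^2$. Here $I_k$ consists of the $|k|$ dates at one end of the sample that the shift moves outside it. On the outer half of $I_k$, the vector $v$ equals $\gamma_e*(a\mathbb 1_{I_k})$ up to a negligible error. Assumption 4 therefore gives $\sum_{t\in I_k}a_t^2\ge c|k|/(\lambda T)$.

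(c) *For $|k|\le T^{1/3+\epsilon}$, $\mathrm{Var}\{E(C_k\mid\mathcal F)\}\ge1/2$ for large $T$.* In this range $\sum_{t\in I_k}a_t^2\le C\lambda T^{-2/3+\epsilon}\to0$.

*Step 3: A function that detects bunching at the critical value.* Choose a smooth $\zeta\ge0$ supported in $[1,2]$ with $\int\zeta(r)r^{-1}dr=1$. Put

$$\Psi_\sigma(s)=\int\zeta(r)e^{-\sigma^2r^2/2}\sin(rs)\,dr.$$

Then $\Psi_0$ is a Schwartz function with $\int_0^\infty\Psi_0(s)\,ds=1$. Also $E\Psi_0(s+\sigma Z)=\Psi_\sigma(s)$, and both the supremum and the $L^2$ norm of $\Psi_\sigma$ are at most $Ce^{-\sigma^2/2}$. Define

$$g_k=\Psi_0\Big(\frac{C_k-z}\delta\Big),\qquad G=\sum_{k\in\mathbb Z_{2T}}g_k.$$

The variable $G$ is invariant under cyclic shifts, $|G|\le CT$, and each $Eg_k$ is negligible. We establish three further properties.

First, $Eg_k^2\le C\delta$, so $\sum_kEg_k^2\le CT\delta=C\delta^{-2}$. By Lemma A.2 it is likely that

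$$|G|\le T^\epsilon/\delta.\tag{A.13}$$

Second,

$$E(g_k\mid\mathcal F)=\Psi_{\sigma_k}\Big(\frac{E(C_k\mid\mathcal F)-z}\delta\Big),\qquad\sigma_k^2=\frac{\mathrm{Var}(C_k\mid\mathcal F)}{\delta^2}.$$

By (b), the terms with $|k|>T^{1/3+\epsilon}$ are negligible. By (c), each remaining term has second moment at most $C\delta$, and these moments sum to at most $CT^\epsilon$. In white-noise coordinates, conditioning on $\mathcal F$ applies one orthogonal projection to the coefficient vectors of all $C_k$. By (c), Lemma A.2 therefore still applies with $\Lambda=C\lambda$. So it is likely that

$$|E(G\mid\mathcal F)|\le T^\epsilon.\tag{A.14}$$

Third, by (a), $E(g_k\mid C_0)$ is negligible for $k\ne0$. With $\varphi$ the standard normal density, this gives

$$E(\phi'G)=\int_{|s|>z}\Psi_0\Big(\frac{s-z}\delta\Big)\varphi(s)\,ds+\text{negligible}=\delta\,\varphi(z)\{1+o(1)\}.\tag{A.15}$$

*Step 4: Conclusion.* Cyclic invariance gives $E(\phi G)=E(\bar\phi G)$. Both $\phi$ and $\phi'$ are $\mathcal F$-measurable. Hence

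$$E(\phi'G)=E\big[(\phi'-\phi)\,E(G\mid\mathcal F)\big]+E\big[(\bar\phi-\alpha)G\big]+\alpha EG.$$

Inserting (A.11) to (A.15) yields

$$c\,\delta\le CT^\epsilon\big(\sqrt{\mathcal L_T}+\mathcal L_T/\delta\big)+T^{-3/8+\epsilon+o(1)}.$$

The last term is $o(\delta)$ because $\epsilon<1/24$. It follows that $\mathcal L_T\ge c\,T^{-2/3-2\epsilon}$ for large $T$. As $\epsilon$ is arbitrary, (iii) is proved. ∎
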